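# Network-Wide GNSS Integer Ambiguity Resolution without Search via Spherical Lifting

Claude

*Autonomous unpublished manuscript*

## Abstract

Decentralized processing of Global Navigation Satellite System (GNSS) networks can reproduce the centralized float solution. Ambiguity-fixed products require integer least squares (ILS) over the whole network, which is NP-hard. We replace each receiver and satellite phase bias by a unit vector in $\mathbb C^2$ and minimize the squared geodesic residuals. On every connected weighted visibility graph, every local minimum of this cost gives the exact ILS solution, provided that the noise lies in the ILS pull-in region shrunk by the factor $8+4\log\min(R,S)$. Here $R$ and $S$ count receivers and satellites. The guarantee is deterministic, so it holds for every noise distribution. The factor improves to a constant when the graph has a constant spectral gap, and on grids the logarithm is necessary for this relaxation. A decentralized algorithm reaches the solution from any starting point in polynomially many rounds, and an eigenvalue test certifies it. In large, well-connected networks with Gaussian noise, the algorithm asymptotically attains the noise threshold of the best integer estimator.

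## Introduction

Precise point positioning with integer ambiguity resolution (PPP–RTK) relies on satellite phase biases estimated by a reference network. After the geometric and atmospheric terms are removed, each receiver–satellite link measures a difference of two biases, plus an unknown number of cycles, plus noise [6]. Recovering these integers makes the full precision of the carrier phase available to the bias products.

Zheng, Liu and Al-Naffouri [1] showed that receivers can compute the network solution without a processing center. Their method, `GraT-Diff`, exchanges vectors indexed by the satellites, and later work treats orbiting receivers as well [2]. The ambiguities in [1] are real-valued, and their integer resolution is left open. This step is nonconvex. ILS has the highest success rate among integer estimators under Gaussian noise [4], but it is computed by search [3], and a network has up to $(R-1)(S-1)$ estimable integers. For general lattices, the known guarantees for bootstrapping after LLL reduction lose a factor exponential in the dimension [9].

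The network problem has additional structure. Lannes and Teunissen [7] describe its integers through the cycles of the visibility graph. Carlone and Censi [8] use the same lattice for orientation estimation and generate candidates from a cycle basis. Work on angular synchronization instead replaces the squared angle by a chordal cost and relaxes it to a semidefinite program [10], which is tight for substantial noise on complete graphs [11, 12]. Without noise, lifting the phases to a higher-dimensional sphere removes spurious local minima on every connected graph [13, 14]. The noisy versions impose spectral conditions that deteriorate with the connectivity of the graph [14–17]. These results do not compare the tolerated noise with the noise that ILS itself tolerates.

This paper makes that comparison on every graph. We call the resulting method `LiftFix` and establish three results.

- **Exact ILS by local optimization.** If the noise lies in the pull-in region shrunk by a logarithmic factor, the lifted cost has negative curvature at every nonoptimal point. Its minimizers give the ILS solution, which can be computed in a decentralized way and certified (Theorem 1).
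- **No asymptotic loss at global scale.** In well-connected networks of growing degree, `LiftFix` attains the optimal Gaussian noise threshold. This includes networks whose receiver positions are estimated from code observations (Theorem 2).
- **Sharpness.** On grids the logarithm cannot be removed, whatever the dimension of the lift (Theorem 3).

The **Results** section states the guarantees, and the **Discussion** describes their limits. The **Methods** section derives the model and gives the algorithm. All proofs are in the **Supplementary Information**.

## Results

### The Overall Design

Let $\mathcal G=(\mathcal V,\mathcal E)$ be the visibility graph. Its $n=R+S$ vertices are the receivers and satellites, and each link $e=(r,s)$ has a weight $w_e>0$. The phases, in radians, satisfy

$$
\boldsymbol\phi=\nabla\boldsymbol\theta+2\pi\mathbf a+\boldsymbol\xi,\qquad (\nabla\boldsymbol\theta)_e=\theta_s-\theta_r, \tag{1}
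$$

with biases $\boldsymbol\theta\in\mathbb R^{\mathcal V}$, ambiguities $\mathbf a\in\mathbb Z^{\mathcal E}$ and noise $\boldsymbol\xi$. The network ILS problem is

$$
\min_{\boldsymbol\theta\in\mathbb R^{\mathcal V},\ \mathbf a\in\mathbb Z^{\mathcal E}}\ \sum_e w_e\big(\phi_e-(\nabla\boldsymbol\theta)_e-2\pi a_e\big)^2 . \tag{2}
$$

Ambiguity vectors that differ by $\nabla\mathbf k$ with $\mathbf k\in\mathbb Z^{\mathcal V}$ cannot be distinguished, and we identify them.

`LiftFix` assigns a unit vector $\mathbf u_v\in\mathbb C^p$ to each vertex and minimizes

$$
F(\mathbf U)=\sum_{e=(r,s)}w_e\,\psi\big(\operatorname{Re}(e^{-i\phi_e}\mathbf u_r^*\mathbf u_s)\big). \tag{3}
$$

The loss is $\psi(x)=\arccos^2x$ for $x\ge\cos c$, continued to the left by its second-order Taylor polynomial at $\cos c$. The cutoff $c\in[\pi/2,\pi)$ equals $\pi/2$ unless we specify otherwise. For $p=1$, (3) agrees with (2) whenever the wrapped residuals are at most $c$ in magnitude. We mainly use $p=2$.

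### Pull-In Regions and the Network Factor

Equip $\mathbb R^{\mathcal E}$ with $\langle\mathbf x,\mathbf x'\rangle_w=\sum_e w_ex_ex'_e$. Let $\boldsymbol\Pi$ project orthogonally onto the complement of the range of $\nabla$. The ambiguity lattice is $\Lambda=2\pi\boldsymbol\Pi\mathbb Z^{\mathcal E}$. Define

$$
m(\mathbf x)=\sup_{\boldsymbol\lambda\in\Lambda\setminus\{0\}}\frac{2\langle\mathbf x,\boldsymbol\lambda\rangle_w}{\|\boldsymbol\lambda\|_w^2}.
$$

The set $\{m\le1\}$ is the ILS pull-in region, or Voronoi cell. Apart from ties, ILS returns the true integers exactly when $m(\boldsymbol\xi)<1$. The scaled regions $\{m\le\mu\}$ are those of integer aperture least squares [5].

A candidate $\mathbf a$ has residual $\boldsymbol\rho=\boldsymbol\Pi(\boldsymbol\phi-2\pi\mathbf a)$ and fitted biases $\boldsymbol\theta^\star$, defined by $\boldsymbol\phi=\nabla\boldsymbol\theta^\star+2\pi\mathbf a+\boldsymbol\rho$. For the true integers, $m(\boldsymbol\rho)=m(\boldsymbol\xi)$.

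Let $\nu\le\min(R,S)$ be the size of a smallest vertex cover of $\mathcal G$. Let $\gamma$ be the second smallest eigenvalue of its weighted normalized Laplacian. The *network factor* is

$$
L=\min\Big\{2+\log\nu,\ \ 3+\tfrac12\log\tfrac1\gamma\Big\}\ \ge\ 2. \tag{4}
$$

### LiftFix Recovers the Centralized Integer Solution

Write $W=\sum_ew_e/\min_ew_e$.

**Theorem 1 (Exactness on every network).** *Let $\mathcal G$ be any connected weighted graph. Suppose that some $\mathbf a$ has a residual with $m(\boldsymbol\rho)\le1/(4L)$. Then the following hold for each fixed $p\ge2$.*

1. *The vector $\mathbf a$ is the unique solution of (2), and it passes the certificate (6) with $\kappa=4/7$.*
2. *The global minimizers of $F$ are exactly $\mathbf u_v=e^{i\theta_v^\star}\mathbf b$ with $|\mathbf b|=1$. At every configuration $\mathbf U$,*
$$
\operatorname{eig}_{\min}\operatorname{Hess}F(\mathbf U)\le-\frac{F(\mathbf U)-\min F}{6n}. \tag{5}
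$$
*In particular, every local minimizer is global.*
3. *From any starting point, Algorithm 1 returns $\mathbf a$ with probability at least $1-\beta$. It uses $\operatorname{poly}(n,W,\log(1/\beta))$ network sums of $2pS+O(1)$ real numbers.*

*If only $m(\boldsymbol\rho)\le1/(2L)$, the same statements hold for $p\ge10$, with $\kappa=1/16$.*

For a fixed constellation, $L$ stays bounded as receivers are added. With the 100 stations of [1], we have $2L<13.3$ for any number of satellites, any connected visibility pattern and any weights.

Let $P_{\rm opt}(\boldsymbol\Sigma)$ be the highest success rate of any integer estimator under $\boldsymbol\xi\sim\mathcal N(0,\boldsymbol\Sigma)$, with no limit on computation.

**Corollary 1 (Success rate).** *For any noise distribution, the success rate of `LiftFix` is at least $1-\beta$ times that of ILS under the amplified noise $4L\boldsymbol\xi$. Suppose further that $\boldsymbol\xi\sim\mathcal N(0,\boldsymbol\Sigma)$ and $\boldsymbol\Sigma_0\preceq\boldsymbol\Sigma\preceq\chi\boldsymbol\Sigma_0$, where $\boldsymbol\Sigma_0=\sigma^2\operatorname{diag}(1/w_e)$. Then the success rate is at least $(1-\beta)P_{\rm opt}(16L^2\chi\boldsymbol\Sigma)$.*

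### LiftFix Attains the Optimal Threshold at Global Scale

When the network is well connected and every vertex has many links, the remaining constant factor disappears.

**Theorem 2 (No asymptotic loss).** *Consider a sequence of graphs with unit weights, with $\gamma$ bounded away from zero, and with minimum degree tending to infinity. Let $\boldsymbol\xi\sim\mathcal N(0,\boldsymbol\Sigma)$, where*

$$
\boldsymbol\Sigma=\sigma^2(\mathbf I+\mathbf K),\qquad \mathbf K\succeq0,\qquad \max_e(\boldsymbol\Pi\mathbf K\boldsymbol\Pi)_{ee}\to0 .
$$

*Fix $\varepsilon\in(0,1)$ and use $p=2$ and $c=(1-\varepsilon/2)\pi$. Uniformly in $\sigma$, `LiftFix` returns the true integers, and they pass the certificate, with probability at least*

$$
(1-\beta)\,P_{\rm opt}\big(\boldsymbol\Sigma/(1-\varepsilon)^2\big)-o(1).
$$

The matrix $\mathbf K$ accounts for errors in the estimated positions and tropospheric delays (see **Methods**). Its spectral norm need not be small.

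### Limits and Arbitrary Data

**Theorem 3 (The logarithm is necessary).** *On the periodic $N\times N$ grid with unit weights and large even $N$, there is a noise vector with $m(\boldsymbol\xi)=O(1/\log n)$ for which the lifted ILS solution is not a local minimizer of $F$. This holds for every $p\ge2$ and every cutoff.*

The largest scaled pull-in region on which the relaxation is exact for all $n$-vertex networks therefore has scale $\Theta(1/\log n)$. Without any condition on the noise, exact solution is hard, but the relaxation still gives an approximation.

**Proposition 1 (Arbitrary data).** *Problem (2) is NP-hard on bipartite graphs with polynomially bounded weights. For any data and any $\mathbf U$, a random projection yields, with probability at least $1/4$, a feasible point of (2) with cost at most $2\pi^2(1+\log4\nu)F(\mathbf U)$.*

The minimum of $F$ never exceeds the optimum of (2). For $p=n$, minimizing $F$ is a convex program in the Gram matrix of $\mathbf U$. Proposition 1 thus gives an $O(1+\log\nu)$ approximation of (2), up to the accuracy of the convex solver.

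### Structural Advantages over Bootstrapping and Chordal Relaxations

No choice of decorrelating transformation gives bootstrapping the guarantee of Theorem 1.

**Proposition 2 (Bootstrapping).** *Let $\mathcal G$ have unit weights and girth $g$. After any fixed unimodular transformation of the estimable ambiguities, rounding and bootstrapping both fail for some noise with $m(\boldsymbol\xi)\le3\pi/\sqrt{\gamma g}$.*

On bipartite expanders of logarithmic girth [22], this bound tends to zero while $L$ remains bounded.

For the chordal cost, the exactness theorem of McRae and Boumal [14] requires the operator norm of the noise to be at most a constant times the algebraic connectivity divided by $\sqrt n$. McRae [15] requires a diagonally scaled certificate matrix to have condition number below $2p$. In Theorem 1, connectivity enters the comparison with ILS only through a logarithm, and the problem solved is (2) itself.

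## Discussion

Network ambiguity resolution is NP-hard, yet it reduces to local optimization whenever ILS succeeds with a logarithmic margin. The computation keeps the division of [1] into local receiver states and shared satellite states, with messages of the same order of size.

The results have several limitations. They are theoretical, and we report no experiments. The iteration bound is a large polynomial that we have not optimized. Problem (2) uses diagonal weights, so outside the setting of Theorem 2 the comparison with a fully weighted estimator loses the factor $\sqrt\chi$ in noise amplitude. This factor can be large for single-epoch kinematic data. The constants are also conservative for special graphs. If four-cycles generate all integer cycles, rounding double differences already succeeds for $m(\boldsymbol\xi)<1/4$, by Lemma 2.

Theorem 3 concerns the relaxation (3) only. Whether some other polynomial-time method solves (2) on a constant multiple of the pull-in region for every graph remains open.

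## Methods

### Notation and Conventions

Logarithms are natural. We write $|\cdot|$ for the Euclidean norm on $\mathbb C^p$, $^*$ for the conjugate transpose, and $d_v=\sum_{e\ni v}w_e$. For a tangent vector $\mathbf V$ to the product of spheres, $\operatorname{Hess}F[\mathbf V,\mathbf V]$ is the second derivative of $F$ along the geodesic with initial velocity $\mathbf V$. At $t=0$, both $t\cot t$ and $t/\sin t$ are read as $1$. An integer estimator is specified by a measurable set whose $\Lambda$-translates partition the range of $\boldsymbol\Pi$. It succeeds when $\boldsymbol\Pi\boldsymbol\xi$ lies in that set.

### Observation Model and Integer Formulation

Take one epoch and one frequency of the model in [1], with wavelength $\lambda_0$ and with the ionospheric delays corrected. Fit the code observations by least squares to the position increments, zenith delays, and receiver and satellite offsets. Let $\mathbf H$ be the hat matrix of this fit.

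Subtracting the fitted code from the phase cancels the positions, delays and clocks. Multiplying by $2\pi/\lambda_0$ then gives (1), where $\boldsymbol\theta$ collects the phase and code hardware biases. For independent phase and code errors with variances $\sigma_{\rm ph}^2$ and $\sigma_{\rm co}^2$,

$$
\boldsymbol\Sigma=\sigma^2(\mathbf I+\mathbf K),\qquad \sigma=2\pi\sigma_{\rm ph}/\lambda_0,\qquad \mathbf K=(\sigma_{\rm co}/\sigma_{\rm ph})^2\,\mathbf H .
$$

The range of $\mathbf H$ contains that of $\nabla$, so $\boldsymbol\Pi\mathbf H\boldsymbol\Pi\preceq\mathbf H$ for unit weights. For a fixed variance ratio, the condition on $\mathbf K$ in Theorem 2 therefore holds whenever the largest leverage $H_{ee}$ tends to zero.

Both the code fit and the final fit of $\boldsymbol\theta^\star$ are linear least-squares problems of the form solved in [1].

### Optimality Certificate

For a residual $\boldsymbol\rho$ and $\mathbf f\in\mathbb C^{\mathcal V}$, set

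$$
\mathcal D(\mathbf f)=\sum_ew_e|f_r-f_s|^2,\qquad
\mathcal Q(\mathbf f)=\sum_ew_e\Big[\rho_e\cot\rho_e\,|f_r-f_s|^2-2\rho_e\operatorname{Im}(\bar f_rf_s)\Big].
$$

We call $\mathbf a$ *$\kappa$-certified*, for $\kappa>0$, if

$$
\max_e|\rho_e|\le c\qquad\text{and}\qquad\mathcal Q(\mathbf f)\ge\kappa\,\mathcal D(\mathbf f)\ \text{ for all }\mathbf f. \tag{6}
$$

The second condition tests whether a Hermitian matrix with the sparsity of $\mathcal G$ is positive semidefinite. By Lemma 3, a certified candidate is the unique ILS solution, whatever the noise.

### Decentralized Algorithm

Scale the weights so that $\min_ew_e=1$. Let $B$ bound $|\psi'|$, $|\psi''|$ and the Lipschitz constant of $\psi''$ on $[-1,1]$. It depends only on $c$. Set

$$
M=40BW,\qquad\eta=\frac{(\pi-c)^2}{3072\,n^2}.
$$

**Algorithm 1 (`LiftFix`).** Start from any $\mathbf U$ and fix a reference satellite $o$.

1. Run power iteration on $M\mathbf I-\operatorname{Hess}F(\mathbf U)$ from a Gaussian tangent vector. This gives a unit vector $\mathbf V$ whose curvature is, with high probability, within $\eta$ of the least Hessian eigenvalue.
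2. If $\operatorname{Hess}F[\mathbf V,\mathbf V]\le-\eta$, choose the sign of $\mathbf V$ that makes the directional derivative nonpositive. Move a distance $\eta/M$ along the geodesic and return to step 1.
3. Otherwise set $\theta_v=\arg(\mathbf u_o^*\mathbf u_v)$. Output the entrywise nearest integers to $(\boldsymbol\phi-\nabla\boldsymbol\theta)/2\pi$.

Receiver $r$ stores $\mathbf u_r$, its own observations and a copy of the satellite vectors. In a gradient or Hessian–vector product, its own component is computed locally. The satellite components are sums of local terms over the receivers, and inner products need one further scalar sum. Gathering and broadcasting along a breadth-first tree computes each sum exactly, in a number of rounds equal to twice the radius of the communication graph. One receiver draws and broadcasts the satellite part of each random vector. Step 3 is local.

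**Remark.** Gradient steps, or any other steps that do not increase $F$, may be inserted before step 1 without affecting the guarantee.

---

# Supplementary Information: Proof of Exactness for `LiftFix`

The main step is Lemma 2. We view a test vector $\mathbf f$ as a drawing of the graph in the plane. The indefinite term of $\mathcal Q$ is then an area, and hence an integral of winding numbers. Winding numbers define vectors of $\Lambda$, so the pull-in condition controls this term.

Several ingredients have precedents. Deducing exactness of a relaxation from stability of the discrete optimum follows [18]. For a single cycle, the bound on squared winding numbers is the Banchoff–Pohl inequality [19]. Lemma 4 uses the conformal test directions of harmonic map theory [20], as do [13, 14] for the chordal cost. Theorem 3 uses the decomposition of Coulomb energy into discs [21], and its example imitates the first critical field of a superconductor. Proposition 1 uses the rounding of [25].

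## Necessary Assumptions

Throughout, $\mathcal G$ is simple and connected, has positive weights and contains a cycle. The analysis does not use bipartiteness. Reversing a link only changes the signs of its entries. By the definition of $\gamma\in(0,2]$,

$$
\sum_vd_v|f_v|^2\le\mathcal D(\mathbf f)/\gamma\qquad\text{whenever}\quad\sum_vd_vf_v=0. \tag{S1}
$$

A residual is orthogonal to all gradients, so $(w_e\rho_e)$ is a circulation. It follows that $\sum_ew_e\rho_e\operatorname{Im}(\bar f_rf_s)$, $\mathcal Q$ and $\mathcal D$ are unchanged when a constant is added to $\mathbf f$.

Given a candidate $\mathbf a$, put $\mathbf y_v=e^{-i\theta_v^\star}\mathbf u_v$. This change of variables is an isometry, and it turns the argument of $\psi$ in (3) into

$$
x_e=\operatorname{Re}(e^{-i\rho_e}\mathbf y_r^*\mathbf y_s).
$$

We extend $\mathcal D$ and $\mathcal Q$ to $\mathbf Y=(\mathbf y_v)$ by summing over the $p$ coordinates.

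## Lemmas

**Lemma 1 (Loss).** *The function $\psi$ is convex and has a Lipschitz second derivative on $[-1,1]$. Moreover,*

$$
2(1-x)\le\psi(x)\le\arccos^2x,\qquad(1-x^2)\psi''(x)-x\psi'(x)\le2 .
$$

*Proof.* See Note S1.

**Lemma 2 (Winding inequality).** *If $\boldsymbol\Pi\boldsymbol\rho=\boldsymbol\rho$, then $\max_e|\rho_e|\le\pi m(\boldsymbol\rho)$, and for all $\mathbf f\in\mathbb C^{\mathcal V}$,*

$$
\Big|2\sum_ew_e\rho_e\operatorname{Im}(\bar f_rf_s)\Big|\le\frac{36}{25}\,L\,m(\boldsymbol\rho)\,\mathcal D(\mathbf f).
$$

*Proof.* See Note S2.

**Lemma 3 (Certificate).** *If $\mathbf a$ is $\kappa$-certified, then $F(\mathbf U)\ge\|\boldsymbol\rho\|_w^2+\kappa\mathcal D(\mathbf Y)$ for all $p$ and $\mathbf U$. The minimum of $F$ is $\|\boldsymbol\rho\|_w^2$, attained exactly at constant $\mathbf Y$, and $\mathbf a$ is the unique solution of (2).*

*Proof.* See Note S3.

**Lemma 4 (Averaged curvature).** *Suppose $\max_e|\rho_e|\le c$. At every $\mathbf U$ there are tangent vectors $\mathbf V_1,\dots,\mathbf V_{2p}$ with $\sum_j|\mathbf V_j|^2=(2p-1)n$ and*

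$$
\sum_j\operatorname{Hess}F[\mathbf V_j,\mathbf V_j]\le2\mathcal D(\mathbf Y)-4(p-1)\big(F(\mathbf U)-\|\boldsymbol\rho\|_w^2\big).
$$

*Proof.* See Note S4.

**Lemma 5 (Convergence).** *Suppose that $\mathbf a$ is $4/7$-certified and $p\ge2$, or that it is $1/16$-certified and $p\ge10$. Then (5) holds. For fixed $p$ and $c$, Algorithm 1 returns $\mathbf a$ with probability at least $1-\beta$, using $O(n^8W^4\log(W/\beta))$ network sums.*

*Proof.* See Note S5.

## Exactness Results

### Proof of Theorem 1

The function $t\cot t$ is even and decreases on $[0,\pi)$. If $m(\boldsymbol\rho)\le1/(4L)\le1/8$, Lemma 2 gives $|\rho_e|\le\pi/8$ and

$$
\mathcal Q\ge\Big(\frac\pi8\cot\frac\pi8-\frac9{25}\Big)\mathcal D\ge0.588\,\mathcal D\ge\frac47\mathcal D.
$$

If $m(\boldsymbol\rho)\le1/(2L)\le1/4$, it gives $|\rho_e|\le\pi/4$ and $\mathcal Q\ge(\pi/4-18/25)\mathcal D\ge\mathcal D/16$. Lemmas 3 and 5 give the remaining claims. ∎

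### Proof of Corollary 1

ILS can succeed under the noise $4L\boldsymbol\xi$ only if $m(\boldsymbol\xi)\le1/(4L)$. Theorem 1 gives the first claim.

For the second, Teunissen's optimality theorem [4] states that $P_{\rm opt}(\boldsymbol\Sigma_0)=\Pr(m(\boldsymbol\xi_0)\le1)$ for $\boldsymbol\xi_0\sim\mathcal N(0,\boldsymbol\Sigma_0)$. We also have

$$
P_{\rm opt}(\boldsymbol\Sigma')\le P_{\rm opt}(\boldsymbol\Sigma)\qquad\text{if }\boldsymbol\Sigma'\succeq\boldsymbol\Sigma. \tag{S2}
$$

Indeed, write the larger noise as the smaller noise plus an independent term, and condition on that term. This translates the success region of an estimator, and the translate defines another integer estimator.

By Anderson's inequality [23], increasing the covariance cannot increase the centered Gaussian measure of a symmetric convex set. Hence

$$
\Pr\big(m(\boldsymbol\xi)\le\tfrac1{4L}\big)\ge P_{\rm opt}(16L^2\chi\boldsymbol\Sigma_0)\ge P_{\rm opt}(16L^2\chi\boldsymbol\Sigma).\qquad∎
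$$

### Proof of Theorem 2

The true residual is $\boldsymbol\rho=\sigma(\mathbf g+\mathbf h)$, with independent $\mathbf g\sim\mathcal N(0,\boldsymbol\Pi)$ and $\mathbf h\sim\mathcal N(0,\boldsymbol\Pi\mathbf K\boldsymbol\Pi)$. The following events do not involve $\sigma$ and have probability $1-o(1)$. We use standard Gaussian estimates [24] and $n\le|\mathcal E|\le n^2$.

- **$\max_e|g_e|\ge c_0\sqrt{\log n}$ for an absolute $c_0>0$.** The effective resistance of a link is $\|(\mathbf I-\boldsymbol\Pi)\mathbf 1_e\|^2\le2/(\gamma d_{\min})\to0$. Thus eventually $\mathbb E(g_e-g_{e'})^2\ge1$ for all $e\ne e'$. Sudakov's inequality and Gaussian concentration give the claim.
- **$\max_e|h_e|=o(\sqrt{\log n})$.** This follows from a union bound.
- **$\sum_{e\ni v}g_e^2\le2d_v+6\log n$ for all $v$.** This follows from $\boldsymbol\Pi\preceq\mathbf I$ and $\Pr(\chi_d^2>2d+3t)\le e^{-t}$.

Intersect these events with $\{m(\sigma\mathbf g)\le1-\varepsilon\}$. By [4] and (S2), the latter has probability at least $P_{\rm opt}(\boldsymbol\Sigma/(1-\varepsilon)^2)$.

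On the intersection, Lemma 2 gives $\sigma\max_e|g_e|\le(1-\varepsilon)\pi$. Hence $\sigma=O(1/\sqrt{\log n})$ and $\sigma\max_e|h_e|=o(1)$. For large $n$ we obtain $\max_e|\rho_e|\le c$, and

$$
\delta^2:=\max_v\frac1{d_v}\sum_{e\ni v}\rho_e^2\le2\sigma^2\Big(2+\frac{6\log n}{d_{\min}}\Big)+o(1)=o(1).
$$

Center $\mathbf f$ as in (S1). Since $\operatorname{Im}(\bar f_rf_s)=\operatorname{Im}(\bar f_r(f_s-f_r))$, Cauchy–Schwarz and (S1) give

$$
\Big|\sum_e\rho_e\operatorname{Im}(\bar f_rf_s)\Big|\le\frac{\delta}{\sqrt\gamma}\mathcal D(\mathbf f),\qquad
\sum_e\rho_e^2|f_r-f_s|^2\le\frac{2\delta^2}{\gamma}\mathcal D(\mathbf f).
$$

On $[-c,c]$ we have $1-t\cot t\le C_ct^2$ for a constant $C_c$. Therefore $\mathcal Q\ge(1-o(1))\mathcal D$, and Lemma 5 applies. ∎

### Proof of Theorem 3

Index the vertices by $(j_1,j_2)\in\mathbb Z_N^2$ and orient the links in the increasing directions. Put $\omega=2\pi/N$. Let $\xi_e=2\omega\sin(\omega j_2)$ on horizontal links and $\xi_e=0$ on vertical links. This is a circulation, so the true residual is $\boldsymbol\rho=\boldsymbol\xi$. Below, $C$ denotes absolute constants.

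*Step 1: $m(\boldsymbol\rho)\le C/\log N$.* Fix $\boldsymbol\lambda\in\Lambda$. Let $2\pi q_j$ be its counterclockwise sum around the face with lower left corner $j$. The charges $q_j$ are integers with sum zero. Put $\hat q(t)=\sum_jq_je^{-it\cdot j}$ and $t_0=(0,\omega)$.

On the horizontal links of row $j_2$, the residual equals $\zeta(j_2)-\zeta(j_2-1)$, where

$$
\zeta(j_2)=-\frac{\omega}{\sin(\omega/2)}\cos\big(\omega(j_2+\tfrac12)\big).
$$

Summation by parts gives $|\langle\boldsymbol\rho,\boldsymbol\lambda\rangle|=2\pi|\sum_jq_j\zeta(j_2)|\le C|\hat q(t_0)|$.

In terms of the horizontal and vertical components of $\boldsymbol\lambda$, we have $2\pi\hat q=(1-e^{it_2})\hat\lambda_{\rm h}+(e^{it_1}-1)\hat\lambda_{\rm v}$. With $T=\omega\mathbb Z^2\cap(-\pi,\pi]^2$, Cauchy–Schwarz and Parseval's identity give

$$
N^{-2}\sum_{t\in T\setminus\{0\}}|\hat q(t)|^2/|t|^2\le C\|\boldsymbol\lambda\|^2. \tag{S3}
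$$

For $1\le\ell\le N/6$ and $z\in(\mathbb R/N\mathbb Z)^2$, let $Z_\ell(z)$ be the total charge within distance $\ell$ of $z$. The Fourier transform $\hat b$ of the indicator of the unit disc satisfies the classical bound $|\hat b(t)|^2\le C(1+|t|)^{-3}$. Hence

$$
\begin{aligned}
\int_1^{N/6}\!\!\int Z_\ell^2\,dz\,\frac{d\ell}{\ell^3}
&=N^{-2}\sum_{t\in\omega\mathbb Z^2\setminus\{0\}}|\hat q(t)|^2\int_1^{N/6}\ell\,|\hat b(\ell t)|^2\,d\ell\\
&\le CN^{-2}\sum_{t\in\omega\mathbb Z^2\setminus\{0\}}|\hat q(t)|^2\min(|t|^{-2},|t|^{-3})\le C\|\boldsymbol\lambda\|^2 .
\end{aligned}
$$

The last step uses (S3), the $2\pi$-periodicity of $\hat q$, the identity $\hat q(0)=0$, and the convergence of $\sum_{k\in\mathbb Z^2\setminus\{0\}}|k|^{-3}$.

On the other hand, $Z_\ell$ is integer-valued and $\ell\omega\le\pi/3$. Thus

$$
\int Z_\ell^2\ge\int|Z_\ell|\ge|\hat q(t_0)|\,\ell^2\,\hat b(\ell t_0)\ge\frac\pi2\ell^2|\hat q(t_0)|.
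$$

The two estimates give $|\hat q(t_0)|\log(N/6)\le C\|\boldsymbol\lambda\|^2$, which proves Step 1. In particular, the true integers solve (2) for large $N$.

*Step 2: a descent direction.* Take $f_j=e^{i\omega j_1}(1+\sin\omega j_2)$. Direct summation gives

$$
\mathcal D(\mathbf f)=8N^2\sin^2(\omega/2),\qquad\sum_e\rho_e\operatorname{Im}(\bar f_rf_s)=2N^2\omega\sin\omega.
$$

Since $t\cot t\le1$, we get $\mathcal Q(\mathbf f)\le2N^2\omega(\omega-2\sin\omega)<0$.

Set $\mathbf y_v=(\sqrt{1-\tau^2|f_v|^2},\tau f_v,0,\dots,0)$. Then $x_e-\cos\rho_e=O(\tau^2)$, so the tangent inequality (S6) below is an equality up to $O(\tau^4)$. Therefore $F=\|\boldsymbol\rho\|^2+\tau^2\mathcal Q(\mathbf f)+O(\tau^4)$, which is below $\|\boldsymbol\rho\|^2$ for small $\tau\ne0$. ∎

### Proof of Proposition 1

*Hardness.* Take a Max-Cut instance with $k$ edges, and give each edge phase $\pi$ and weight $1$. Add a root with bias $0$. Join it to each vertex by two links of weight $4k^2$, with phases $0$ and $\pi$. These two links cost $2k^2\pi^2+8k^2\epsilon_v^2$, where $\epsilon_v$ is the circular distance from $\theta_v$ to $\{\pm\pi/2\}$.

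If all biases equal $\pm\pi/2$, each uncut edge costs $\pi^2$ and each cut edge costs $0$. Departing from the nearest such assignment saves at most

$$
\sum_v\big(2\pi\deg(v)\epsilon_v-8k^2\epsilon_v^2\big)\le\frac{\pi^2}{8k^2}\sum_v\deg(v)^2\le\frac{\pi^2}2 .
$$

The optimum of (2) therefore determines the maximum cut. Finally, replace each link by a path of two links of twice the weight, one carrying the original phase and the other phase zero. This preserves the optimum and makes the graph simple and bipartite.

*Approximation.* Draw a standard complex Gaussian $\mathbf g\in\mathbb C^p$. Set $z_v=\mathbf g^*\mathbf u_v$ and $\theta_v=\arg z_v$, and choose the nearest integers. Fix a smallest vertex cover.

Consider a link whose endpoint $r$ is in the cover; the other case is symmetric. Write $e^{-i\phi_e}\mathbf u_s-\mathbf u_r=\alpha\mathbf u_r+\mathbf h$ with $\mathbf u_r^*\mathbf h=0$. By Lemma 1, $|\alpha|^2+|\mathbf h|^2=2(1-x_e)\le\psi(x_e)$.

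Since $|\arg(1+z)|\le\pi|z|$, the wrapped residual $\delta_e$ satisfies $|\delta_e|\le\pi|\alpha+\mathbf g^*\mathbf h/z_r|$. Here $|z_r|^2$ is standard exponential and $\mathbf g^*\mathbf h$ is centered and independent of $z_r$. Hence

$$
\mathbb E\big[\delta_e^2\,\mathbf 1\{|z_r|^2\ge\tfrac1{4\nu}\}\big]\le\pi^2\Big(|\alpha|^2+|\mathbf h|^2\int_{1/(4\nu)}^\infty\frac{e^{-t}}{t}\,dt\Big)\le\pi^2(1+\log4\nu)\,\psi(x_e).
$$

All these indicators equal one with probability at least $3/4$. By Markov's inequality, the weighted truncated sum exceeds $2\pi^2(1+\log4\nu)F(\mathbf U)$ with probability at most $1/2$. ∎

### Proof of Proposition 2

We first show that every nonzero $\boldsymbol\lambda\in\Lambda$ has $\|\boldsymbol\lambda\|^2\ge\gamma$. Write $\boldsymbol\lambda\equiv\nabla\boldsymbol\vartheta\pmod{2\pi}$ and $f_v=e^{i\vartheta_v}$, so that $\mathcal D(\mathbf f)\le\|\boldsymbol\lambda\|^2$.

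If $\|\boldsymbol\lambda\|^2<\gamma$, then (S1) places every $f_v$ at distance less than $1$ from the weighted mean. All $f_v$ then lie in an open half-circle, and we may choose the $\vartheta_v$ in an open interval of length $\pi$. Since $|\lambda_e|<\pi$, this forces $\boldsymbol\lambda=\nabla\boldsymbol\vartheta$, and thus $\boldsymbol\lambda=0$.

Both estimators first round $\mathbf J^\top\boldsymbol\phi/2\pi$ for some nonzero integer circulation $\mathbf J$, and $\|\mathbf J\|^2\ge g$. The noise $\boldsymbol\xi=\frac{3\pi}2\mathbf J/\|\mathbf J\|^2$ makes that rounding wrong. It satisfies $m(\boldsymbol\xi)\le2\|\boldsymbol\xi\|/\sqrt\gamma\le3\pi/\sqrt{\gamma g}$. ∎

## Note S1: Proof of Lemma 1

The expansion

$$
\arccos^2x=\sum_{k\ge1}\frac{2^{k+1}(1-x)^k}{k^2\binom{2k}k}
$$

shows that $\arccos^2$ is smooth on $(-1,1]$. Its first and third derivatives are negative, and its second derivative is positive. Hence $\psi$ is convex and decreasing, and $\psi''$ is Lipschitz. Taylor's theorem gives $\psi\le\arccos^2$, and the tangent at $1$ gives $\psi\ge2(1-x)$.

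On $[\cos c,1]$, the expression $(1-x^2)\psi''-x\psi'$ is the second derivative of $t\mapsto\psi(\cos t)=t^2$, so it equals $2$. For $x<\cos c\le0$, its derivative in $x$ is $-3x\psi''-\psi'>0$. It is therefore at most $2$ there. ∎

## Note S2: Proof of Lemma 2

Write $m=m(\boldsymbol\rho)$. Since $\Lambda=-\Lambda$, we have $|\langle\boldsymbol\rho,\boldsymbol\lambda\rangle_w|\le\frac m2\|\boldsymbol\lambda\|_w^2$ for all $\boldsymbol\lambda\in\Lambda$. Taking $\boldsymbol\lambda=2\pi\boldsymbol\Pi\mathbf 1_e$ gives $2\pi w_e|\rho_e|\le2\pi^2mw_e$. This is the first claim.

*Step 1: area as an integral of lattice vectors.* Draw each link as the segment $[f_r,f_s]\subset\mathbb C$. For $z$ on none of these segments, put

$$
\vartheta_v=\arg(f_v-z),\qquad\alpha_e(z)=\arg\frac{f_s-z}{f_r-z}\in(-\pi,\pi).
$$

Then $\boldsymbol\alpha=\nabla\boldsymbol\vartheta+2\pi\mathbf k$ with $\mathbf k\in\mathbb Z^{\mathcal E}$, so $\boldsymbol\Pi\boldsymbol\alpha(z)\in\Lambda$.

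The signed sum of $\alpha_e(z)$ around a cycle is $2\pi$ times the winding number about $z$ of the corresponding polygon. The integral of this winding number is the signed area $\frac12\sum\pm\operatorname{Im}(\bar f_rf_s)$. The circulation $(w_e\rho_e)$ is a linear combination of cycles, so

$$
\int_{\mathbb C}\langle\boldsymbol\rho,\boldsymbol\alpha(z)\rangle_w\,dz=\pi\sum_ew_e\rho_e\operatorname{Im}(\bar f_rf_s),
$$

where $dz$ denotes area. Since $\langle\boldsymbol\rho,\boldsymbol\alpha\rangle_w=\langle\boldsymbol\rho,\boldsymbol\Pi\boldsymbol\alpha\rangle_w$, we obtain

$$
\Big|2\sum_ew_e\rho_e\operatorname{Im}(\bar f_rf_s)\Big|\le\frac m\pi\int_{\mathbb C}\|\boldsymbol\Pi\boldsymbol\alpha(z)\|_w^2\,dz. \tag{S4}
$$

The integral of $\alpha_e^2$ diverges at infinity, so we cannot simply drop $\boldsymbol\Pi$. We will instead subtract a gradient that removes the small angles.

*Step 2: one segment.* The points from which a unit segment subtends an angle greater than $\tau$ form two circular segments of radius $1/(2\sin\tau)$. Their total area is

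$$
A(\tau)=\frac{\pi-\tau+\sin\tau\cos\tau}{2\sin^2\tau}=-\frac12\frac{d}{d\tau}\big[(\pi-\tau)\cot\tau\big].
$$

For $0<t\le\pi/2$, two integrations by parts give

$$
\int_t^\pi2\tau A(\tau)\,d\tau=\pi+t(\pi-t)\cot t-(\pi-t)\log\sin t+\int_t^\pi\log\sin\tau\,d\tau .
$$

We have $\int_0^\pi\log\sin=-\pi\log2$ and $t\cot t\le1$. Concavity of the sine gives $\int_0^t\log\sin\ge t\log\sin t-t$. Substituting these and rescaling the segment yields

$$
\int_{\mathbb C}(\alpha_e^2-t^2)_+\,dz\le\pi\big(2-\log(2\sin t)\big)\,|f_r-f_s|^2. \tag{S5}
$$

*Step 3: collapsing arcs.* Let $\mathcal Z\subset\mathbb R/2\pi\mathbb Z$ be a union of arcs with total length $|\mathcal Z|\le\pi/3$. It may depend on $z$. Define

$$
\Theta(t)=\frac{2\pi}{2\pi-|\mathcal Z|}\int_0^t\mathbf 1\{\tau\notin\mathcal Z\}\,d\tau,\qquad\alpha'_e=\Theta(\vartheta_r+\alpha_e)-\Theta(\vartheta_r).
$$

Since $\Theta(t+2\pi)=\Theta(t)+2\pi$, we have $\boldsymbol\alpha'=\nabla\Theta(\boldsymbol\vartheta)+2\pi\mathbf k$. Hence $\boldsymbol\Pi\boldsymbol\alpha'=\boldsymbol\Pi\boldsymbol\alpha$, and so $\|\boldsymbol\Pi\boldsymbol\alpha\|_w\le\|\boldsymbol\alpha'\|_w$.

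The segment $[f_r,f_s]$ occupies an arc of directions as seen from $z$. By construction, $|\alpha'_e|$ is at most $6/5$ times the length of the part of this arc outside $\mathcal Z$.

*Step 4: the vertex-cover bound.* Put $t=\pi/(6\nu)$. Let $\mathcal Z$ consist of the arcs of half-width $t$ about $\vartheta_v$, for $v$ in a smallest vertex cover. Every link has an endpoint in the cover, so $|\alpha'_e|\le\frac65(|\alpha_e|-t)_+$. Concavity gives $2\sin t\ge1/\nu$. By (S5),

$$
\int\|\boldsymbol\Pi\boldsymbol\alpha\|_w^2\,dz\le\tfrac{36}{25}\pi(2+\log\nu)\,\mathcal D(\mathbf f).
$$

*Step 5: the spectral bound.* Translate $\mathbf f$ so that (S1) applies. Let $\mathcal Z$ be the single arc of half-width $\pi/6$ about $\arg(-z)$, and put $M_e=\max(|f_r|,|f_s|)$.

If $|z|\ge2M_e$, the whole segment is seen within $\mathcal Z$, so $\alpha'_e=0$. On the remaining disc we use $\alpha_e^2\le(\alpha_e^2-t^2)_++t^2$. By (S1), $\sum_ew_eM_e^2\le\mathcal D(\mathbf f)/\gamma$. Thus

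$$
\int\|\boldsymbol\Pi\boldsymbol\alpha\|_w^2\,dz\le\tfrac{36}{25}\pi\Big(2-\log(2\sin t)+\frac{4t^2}\gamma\Big)\mathcal D(\mathbf f).
$$

Take $t=\sqrt{\gamma/8}\le1/2$. Then $2\sin t\ge1.9\,t\ge e^{-1/2}\sqrt\gamma$, and the bracket is at most $3+\frac12\log(1/\gamma)$.

Inserting the better of Steps 4 and 5 into (S4) completes the proof. ∎

## Note S3: Proof of Lemma 3

Write $\mathbf y_r^*\mathbf y_s=A+iA'$. Then $x_e=A\cos\rho_e+A'\sin\rho_e$ and $|\mathbf y_r-\mathbf y_s|^2=2(1-A)$. Since $|\rho_e|\le c$, we have $\psi(\cos\rho_e)=\rho_e^2$ and $\psi'(\cos\rho_e)=-2\rho_e/\sin\rho_e$. Convexity gives

$$
\psi(x_e)\ge\rho_e^2+\rho_e\cot\rho_e\,|\mathbf y_r-\mathbf y_s|^2-2\rho_e\operatorname{Im}(\mathbf y_r^*\mathbf y_s). \tag{S6}
$$

Summing over the links gives $F\ge\|\boldsymbol\rho\|_w^2+\mathcal Q(\mathbf Y)\ge\|\boldsymbol\rho\|_w^2+\kappa\mathcal D(\mathbf Y)$. Constant configurations attain $\|\boldsymbol\rho\|_w^2$. As $\mathcal G$ is connected, no others do.

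Let $(\boldsymbol\theta',\mathbf a')$ solve (2), with residual $\boldsymbol\rho'$. By Lemma 1 with $p=1$,

$$
F(e^{i\boldsymbol\theta'})\le\|\boldsymbol\rho'\|_w^2\le\|\boldsymbol\rho\|_w^2 .
$$

Hence $\boldsymbol\theta'-\boldsymbol\theta^\star$ is constant modulo $2\pi$, and $\boldsymbol\rho'\equiv\boldsymbol\rho\pmod{2\pi}$. Since $|\rho_e|<\pi$, the norm inequality forces $\boldsymbol\rho'=\boldsymbol\rho$. Thus $\mathbf a'-\mathbf a$ is the gradient of an integer vector. ∎

## Note S4: Proof of Lemma 4

View $\mathbb C^p$ as $\mathbb R^{2p}$, with $\mathbf b\cdot\mathbf y=\operatorname{Re}(\mathbf b^*\mathbf y)$. Let $\mathbf b_1,\dots,\mathbf b_{2p}$ be a real orthonormal basis. In the variables $\mathbf Y$, define

$$
\mathbf V_j(v)=\mathbf b_j-(\mathbf b_j\cdot\mathbf y_v)\mathbf y_v .
$$

Then $\sum_j|\mathbf V_j(v)|^2=2p-1$ at each vertex.

Fix a link, drop its subscript, and put $A=\mathbf y_r\cdot\mathbf y_s$. Let $\dot x_j$ and $\ddot x_j$ be the derivatives of $x$ along the geodesic with velocity $\mathbf V_j$.

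*First derivatives.* We have $\dot x_j=\mathbf b_j\cdot\big(\mathbf q-x(\mathbf y_r+\mathbf y_s)\big)$, where $\mathbf q=e^{i\rho}\mathbf y_r+e^{-i\rho}\mathbf y_s$. Expanding gives

$$
|\mathbf q|^2=2-2A+4x\cos\rho,\qquad\mathbf q\cdot(\mathbf y_r+\mathbf y_s)=2\cos\rho+2x,\qquad|\mathbf y_r+\mathbf y_s|^2=2+2A .
$$

Therefore $\sum_j\dot x_j^2=2(1-A)(1-x^2)$.

*Second derivatives.* Geodesics on the sphere satisfy $\ddot{\mathbf y}=-|\dot{\mathbf y}|^2\mathbf y$. Also $\sum_j\mathbf V_j(r)^*\mathbf V_j(s)=2p-2+A\,\mathbf y_r^*\mathbf y_s$. Therefore

$$
\sum_j\ddot x_j=-2(2p-1)x+4(p-1)\cos\rho+2Ax=4(p-1)(\cos\rho-x)-2(1-A)x .
$$

By the chain rule, the second derivatives of $\psi(x)$ sum to

$$
2(1-A)\big[(1-x^2)\psi''(x)-x\psi'(x)\big]+4(p-1)\,\psi'(x)(\cos\rho-x).
$$

By Lemma 1, the first term is at most $2|\mathbf y_r-\mathbf y_s|^2$. By convexity, the second is at most $4(p-1)(\rho^2-\psi(x))$. Multiplying by $w_e$ and summing over the links proves the lemma. ∎

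## Note S5: Proof of Lemma 5

*Curvature.* Put $\Delta=F(\mathbf U)-\min F$. Lemma 3 gives $\mathcal D(\mathbf Y)\le\Delta/\kappa$. Lemma 4 then gives

$$
\operatorname{eig}_{\min}\operatorname{Hess}F\le-\frac{4(p-1)-2/\kappa}{(2p-1)n}\,\Delta\le-\frac\Delta{6n}
$$

in both cases of the lemma. This is (5).

*Number of steps.* Along a unit-speed geodesic, the first three derivatives of $x_e$ are bounded by $2$, $4$ and $8$. The second derivative of $F$ is therefore bounded by $M$ and is $M$-Lipschitz. Each move of length $\tau=\eta/M$ lowers $F$ by at least

$$
\frac{\eta\tau^2}2-\frac{M\tau^3}6=\frac{\eta^3}{3M^2}.
$$

Since $0\le F\le\pi^2W$, there are $O(n^6W^3)$ moves.

The operator $M\mathbf I-\operatorname{Hess}F$ has its spectrum in $[0,2M]$. With probability at least $1-\beta'$, a normalized Gaussian start has squared overlap $\Omega(\beta'^2/n)$ with a top eigenvector. Components whose eigenvalues lie more than $\eta/2$ below the top shrink by a relative factor of at most $1-\eta/(4M)$ per iteration. Thus $O\big(\frac M\eta\log\frac{nM}{\eta\beta'}\big)$ iterations give accuracy $\eta$.

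Take $\beta'$ to be $\beta$ divided by the maximal number of calls to step 1. Since $n\le W$, a union bound gives the stated probability and number of sums.

*Rounding.* Suppose all calls are accurate. At termination the least Hessian eigenvalue exceeds $-2\eta$. By (5) and $\kappa\ge1/16$,

$$
\mathcal D(\mathbf Y)\le16\Delta\le192\,n\eta=\frac{(\pi-c)^2}{16n}.
$$

All weights are at least one, so Cauchy–Schwarz along a path gives $|\mathbf y_v-\mathbf y_o|\le(\pi-c)/4$. Consequently

$$
\theta_v=\theta_v^\star-\theta_o^\star+2\pi k_v+\epsilon_v,\qquad k_v\in\mathbb Z,\quad|\epsilon_v|\le\frac\pi8(\pi-c).
$$

It follows that $\boldsymbol\phi-\nabla\boldsymbol\theta=2\pi(\mathbf a-\nabla\mathbf k)+\boldsymbol\rho-\nabla\boldsymbol\epsilon$. Every entry of $\boldsymbol\rho-\nabla\boldsymbol\epsilon$ has magnitude at most $c+\frac\pi4(\pi-c)<\pi$. Step 3 therefore returns $\mathbf a-\nabla\mathbf k$, which is identified with $\mathbf a$. ∎
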